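# Term-for-Term Virtual Substitution in Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual substitution eliminates a real quantifier by replacing atomic formulas with quantifier-free formulas. We prove that in every degree each polynomial can instead be replaced with a single polynomial in the parameters, as in the linear case. For $s$ polynomials of degree at most $n$ in one quantified variable, the number of test points is polynomial in $n$ and $s$. The guards are conjunctions of polynomially many atomic formulas, and all new polynomials have polynomial degree in the given coefficients. For a block of $k$ variables the bounds are $(2ns)^{O(k)}$. None of them depends on the number of parameters. They concern numbers of atomic formulas and degrees, not running time. We also show that a single square root can require $s-O(\log s)$ such test points.

## 1 Introduction

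Real quantifier elimination goes back to Tarski [18]. The main general procedures since then are cylindrical algebraic decomposition [6] and the asymptotically faster critical point methods [4, 17]. In the standard bounds for both, the number of parameters occurs in the exponent.

Virtual substitution avoids this dependence. For linear formulas [10, 19] it turns $\exists x\,\varphi$ into a disjunction of guarded copies of $\varphi$. In each copy a test term can be put in place of $x$, so that every polynomial becomes one polynomial and the Boolean structure is preserved. From degree two on [20, 21], the test points are algebraic functions, and the known methods replace each atomic formula with a compound formula. Košta and Sturm [9] extended this scheme to any fixed degree by means of Thom codes. They leave the compound formulas to an external algorithm and identify the search for short ones as the main difficulty. They also observe that deep nesting obstructs simplification.

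We show that compound formulas can be avoided altogether. Our results are these:

1. For polynomials $q_1,\dots,q_s$ of degree at most $n$ in $x$, there is an equivalence
$$\exists x\,\varphi(q_1,\dots,q_s)\longleftrightarrow\bigvee_{e\in E}\bigl(\gamma_e\land\varphi(q_1^e,\dots,q_s^e)\bigr),$$
valid for every Boolean combination $\varphi$ of sign conditions. Each $q_i^e$ is one polynomial in the parameters, and each $\gamma_e$ is a conjunction. The size of $E$, the number of atomic formulas in $\gamma_e$, and all degrees in the coefficients of the $q_i$ are polynomial in $n$ and $s$.
2. The same holds for a block of $k$ variables, with bounds $(2ns)^{O(k)}$. Eliminating a block thus adds at most two levels of nesting.
3. Substituting the two roots of a quadratic polynomial in this way can require $s-O(\log s)$ test points, whatever degrees are allowed.
4. In contrast, the number of real roots has no description of polynomial size and bounded nesting depth, even with a bounded number of quantifiers of polynomial degree.

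Our polynomials may have exponentially many monomials, and we do not obtain a polynomial-time algorithm.

Section 2 defines substitution tables. Section 3 provides estimates at parametric roots. Section 4 constructs one random test point, and Section 5 derives the main theorem. Section 6 contains the lower bounds. Sections 7 and 8 discuss related work and computational questions.

## 2 Substitution Tables

Let $y=(y_1,\dots,y_m)$ be parameters, and let $q=(q_1,\dots,q_s)$ with $q_i\in\mathbb Z[y][x_1,\dots,x_k]$. A *test point* $e$ consists of polynomials $q_1^e,\dots,q_s^e\in\mathbb Z[y]$ and a *guard* $\gamma_e$, which is a conjunction of atomic formulas in $y$. A finite set $E$ of test points is a *table* for $q$ if for all $\alpha\in\mathbb R^m$
$$\{\operatorname{sgn}q(\alpha,\xi)\mid \xi\in\mathbb R^k\}=\{\operatorname{sgn}q^e(\alpha)\mid e\in E,\ \gamma_e(\alpha)\text{ holds}\}.\tag{1}$$
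A table eliminates both kinds of quantifiers:
$$\exists x\,\varphi(q)\longleftrightarrow\bigvee_{e}\bigl(\gamma_e\land\varphi(q^e)\bigr),\qquad \forall x\,\varphi(q)\longleftrightarrow\bigwedge_{e}\bigl(\lnot\gamma_e\lor\varphi(q^e)\bigr).\tag{2}$$

Let $k=1$ and $p\in\mathbb Z[y][x]$. A *root table* for $(p,q)$ satisfies (1) with $\xi$ ranging over the real roots of $p(\alpha,x)$. The left side is taken to be empty when $p(\alpha,x)$ is the zero polynomial.

A table or root table has *size at most* $L$ if it has at most $L$ test points, each guard has at most $L$ atomic formulas, and every polynomial in it is an integer polynomial of degree at most $L$ in the coefficients of the given polynomials with respect to $x$. To bound the size, we may take these coefficients themselves as the parameters.

For example, the following is a root table for $p=x^2-c$ and $q=a+bx$.

| $\gamma_e$ | $q^e$ |
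|---|---|
| $c\geqslant0\land a\neq0$ | $a$ |
| $c\geqslant0\land a\neq0$ | $a(a^2-b^2c)$ |
| $c\geqslant0\land a=0$ | $bc$ |
| $c\geqslant0\land a=0$ | $-bc$ |

The root described by the first line depends on $a$ and $b$. The difficulty with $s$ polynomials is to make all of them refer to the same root without distinguishing $2^s$ cases.

## 3 Moduli and Phases at Parametric Roots

In this section and the next, $p$ is monic of degree $n\geqslant1$. The letter $\beta$ ranges over its complex roots, listed with multiplicity. We write *poly* for quantities bounded by a fixed polynomial in $n$ and $s$, and $\|\cdot\|$ for the maximum norm.

We compute with unreduced fractions of integer polynomials in the coefficients. Whenever we divide by a quantity, the guard requires it to be nonzero. A fraction $F/G$ can then be replaced with $FG$ without changing its sign.

Polynomials in $x$ have such fractions as coefficients and are reduced modulo $p$. For a polynomial $g$, let $\mathrm S_j(g)$ be the $j$-th elementary symmetric function of the values $g(\beta)$, and put $\operatorname{Tr}=\mathrm S_1$. Up to sign these are the coefficients of the characteristic polynomial of multiplication by $g$. They have degree $O(n^2)$ in the coefficients of $p$ and $g$. If $g$ vanishes at no root, Cayley–Hamilton gives its inverse modulo $p$ after a division by $\mathrm S_n(g)$.

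We begin with a quantitative form of Thom's lemma for complex roots.

**Lemma 1.** *If $\beta$ and $\beta'$ are unequal roots of $p$, then $|p^{(j)}(\beta')-p^{(j)}(\beta)|>\frac14|p^{(j)}(\beta)|$ for some $j\in\{1,\dots,n\}$.*

*Proof.* Put $h=\beta'-\beta$, and choose $l\in\{1,\dots,n\}$ maximizing $H=|p^{(l)}(\beta)h^l|$. Then $H>0$, and Taylor's formula gives
$$|h|^{l-1}\,|p^{(l-1)}(\beta')-p^{(l-1)}(\beta)|\geqslant H\Bigl(1-\sum_{i\geqslant2}\frac1{i!}\Bigr)>\frac H4.$$
Since $p(\beta)=p(\beta')$, we have $l\geqslant2$. By maximality, $j=l-1$ works. ∎

**Lemma 2.** *Let $v_1,\dots,v_t\in\mathbb R^l$, and draw $c$ uniformly from $\{2t,\dots,4t-1\}^l$. With probability at least $1/2$, we have $|\langle c,v_i\rangle|\geqslant\|v_i\|/2$ for all $i$.*

*Proof.* Fix all entries of $c$ except one at which $v_i$ has maximal absolute value. At most one of the $2t$ values of that entry violates the inequality for $v_i$. ∎

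To *guess* a value means to draw it uniformly from a specified list. No random choice depends on the values of the parameters. The next lemma approximates powers of the moduli $|f_i(\xi)|$ by fractions, for one root $\xi$ and all $i$ at once.

**Lemma 3.** *Let $f_1,\dots,f_l$ be polynomials in $x$, and let $A\geqslant1$ be an integer. There is a random construction of an integer $w\in\{1,\dots,n\}$, fractions $r_1,\dots,r_l$, and a polynomial $P$ in $x$, whose degrees in the coefficients of $p$ and the $f_i$ are polynomial in $n,l,A$, with the following property.*

*Fix parameter values for which no $f_i$ vanishes at a root, and fix a real root $\xi$. With probability at least $1/(2n^2)$, no divisor vanishes, all $r_i$ are positive, and*
$$\delta(\xi)\leqslant\frac1{10A},\qquad P(\xi)\geqslant0.97,\qquad |P(\beta)|<2\exp(-A\delta(\beta))\ \text{ for all }\beta,$$
*where $\rho_i=r_i^{1/(2w)}$ and $\delta(\beta)=\max_i\bigl|\log(|f_i(\beta)|/\rho_i)\bigr|$.*

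*Proof.* Draw $c\in\{2n,\dots,4n-1\}^l$, and guess $j\in\{0,\dots,n-1\}$ and $w\in\{1,\dots,n\}$. Put $\theta=\prod_if_i^{Nc_i}$, with $N$ fixed below. For $t\in\{j,j+w\}$ define
$$R_{t,i}=\frac{\mathrm S_t(\theta f_i)}{\mathrm S_t(\theta)},\qquad P_t=\frac1{\mathrm S_t(\theta)}\sum_{a=1}^t(-1)^{a-1}\mathrm S_{t-a}(\theta)\,\theta^a.$$
Let $r_i=(R_{j+w,i}/R_{j,i})^2$ and $P=P_{j+w}-P_j$. For a set $J$ of roots put $\theta_J=\prod_{\beta\in J}\theta(\beta)$. Then $\mathrm S_t(\theta)P_t(\beta)$ is the sum of the $\theta_J$ with $|J|=t$ and $\beta\in J$.

Put
$$\ell(\beta)=\sum_ic_i\log\Bigl|\frac{f_i(\beta)}{f_i(\xi)}\Bigr|,\qquad d(\beta)=\max_i\Bigl|\log\Bigl|\frac{f_i(\beta)}{f_i(\xi)}\Bigr|\Bigr|.$$
By Lemma 2, with probability at least $1/2$ we have $d(\beta)\leqslant2|\ell(\beta)|$ for all $\beta$. Let $g=1/(200nA)$. Since $\ell(\xi)=0$, some interval $\left]ag,(a+1)g\right[$ with $a\in\{0,\dots,n-1\}$ contains no $|\ell(\beta)|$. Let $W=\{\beta\mid|\ell(\beta)|\leqslant ag\}$. Then $\xi\in W$, and $d\leqslant1/(100A)$ on $W$. With probability $1/n^2$, we have guessed $w=|W|$ and the number $j$ of roots with $\ell>ag$.

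For $t\in\{j,j+w\}$, let $J_t$ consist of the $t$ roots with largest $\ell$. If $\beta\in J_t$ and $\beta'\notin J_t$, then $\ell(\beta)-\ell(\beta')\geqslant g$. Hence
$$|\ell(\beta)|+|\ell(\beta')|+2g\leqslant\ell(\beta)-\ell(\beta')+2(a+1)g\leqslant(2n+1)\bigl(\ell(\beta)-\ell(\beta')\bigr).$$
For $J\neq J_t$ of size $t$, match $J_t\setminus J$ with $J\setminus J_t$ and add these inequalities. For a suitable $N$ polynomial in $n$ and $A$, we obtain
$$\Bigl|\frac{\theta_J}{\theta_{J_t}}\Bigr|\leqslant\frac{2^{-n}}{100A}\exp\Bigl(-A\sum_{\beta\in J\triangle J_t}d(\beta)\Bigr).$$

Thus $\mathrm S_t(\theta)$ and $\mathrm S_t(\theta f_i)$ equal their terms for $J_t$ up to a relative error of $1/(100A)$. So $\log\rho_i$ is within $4/(99A)$ of the mean of $\log|f_i|$ on $W$. This gives $\delta(\xi)\leqslant1/(10A)$ and $\delta(\beta)\leqslant d(\beta)+1/(10A)$.

The same estimate shows that $P_t(\beta)$ is within $\exp(-Ad(\beta))/99$ of the indicator function of $J_t$. Hence $P(\beta)$ is within $2\exp(-Ad(\beta))/99$ of the indicator function of $W$. Both claims on $P$ follow. ∎

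Let $\mathbb T$ be the complex unit circle. From now on we fix
$$\varepsilon=\frac{10^{-6}}n,\qquad\eta=\frac1{10n},\qquad B=\frac4{\varepsilon\eta},\qquad A=\frac{3nsB}\varepsilon.$$

**Lemma 4.** *There is a list $\mathcal M$ of $M\leqslant\mathrm{poly}$ vectors in $\{0,\dots,B-1\}^s$ such that $\Psi(u)=\frac1M\sum_{\mu\in\mathcal M}u^\mu$ satisfies $|\Psi(u)|\leqslant\varepsilon$ for all $u\in\mathbb T^s$ with $\|u-1\|\geqslant\eta$. For every $w\leqslant n$, the list generates $(\mathbb Z/2w)^s$.*

*Proof.* For such $u$, the average of $u^\mu$ over the whole box is a product of geometric sums and has modulus at most $2/(B\eta)=\varepsilon/2$. Draw $M$ vectors from the box independently. By Hoeffding's inequality, at a given $u$ the two averages differ by more than $\varepsilon/4$ with probability at most $4\exp(-M\varepsilon^2/64)$. Both averages are $sB$-Lipschitz. A union bound over an $\varepsilon/(8sB)$-net, which has $2^{\mathrm{poly}}$ points, gives the first claim.

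Distinct $2w$-th roots of unity have distance at least $2/n>2\eta$. So no nontrivial character of $(\mathbb Z/2w)^s$ is trivial on $\mathcal M$. ∎

We fix such a list and treat repeated entries as different entries.

## 4 Guards and Substituted Terms

Assume that the derivatives $p',\dots,p^{(n)}$ are among the $q_i$. We construct one random test point.

The idea is as follows. After the moduli have been normalized, the traces of monomials in the $q_i$ are Fourier coefficients of a measure supported on at most $n$ points. The large coefficients reveal the signs of monomials at a root $\xi$, for all exponents in a subgroup of index at most $n$. At most $\log_2n$ signs remain, and these are chosen at random. Which coefficients are large depends on the parameters. Step 4 merges all of these cases into one fraction.

The integers $C_0,N_1,N_2\leqslant\mathrm{poly}$ depend only on $n$ and $s$. They are fixed in the proof of Lemma 7.

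**Step 1 (zeros).** Write $\prod_i\prod_\beta(T-q_i(\beta))=\sum_l\chi_lT^l$. Guess $o\in\{0,\dots,ns\}$ and put
$$Z_i=\frac1{\chi_o}\sum_{l\geqslant o}\chi_l\,q_i^{\,l-o},\qquad f_i=q_i+Z_i.$$
Draw $c\in\{2n,\dots,4n-1\}^s$ and guess $a\in\{0,\dots,4ns\}$. Put
$$I=\prod_{\substack{0\leqslant a'\leqslant4ns\\ a'\neq a}}\frac{\sum_ic_iZ_i-a'}{a-a'},\qquad z_i=\operatorname{Tr}\bigl(I(1-Z_i)\bigr).$$
The guard requires

> **(Γ1)** $\chi_0=\dots=\chi_{o-1}=0$, $\chi_o\neq0$, and $z_i\operatorname{Tr}(IZ_i)=0$ for all $i$.

Under (Γ1), $Z_i(\beta)$ is $1$ if $q_i(\beta)=0$ and is $0$ otherwise. Hence $f_i(\beta)\neq0$ and $I(\beta)\in\{0,1\}$. Call $\beta$ *marked* if $I(\beta)=1$. We have $z_i\geqslant0$, and $q_i$ vanishes at a marked root if and only if $z_i=0$. The *phase* of a root is $\operatorname{ph}(\beta)=(f_i(\beta)/|f_i(\beta)|)_i\in\mathbb T^s$.

**Step 2 (moduli).** Apply Lemma 3 to $f_1,\dots,f_s$ and $A$. This yields $w$, $r_i$, $P$, and with them $\rho_i$ and $\delta$. Guess $l\in\{0,\dots,M\}$, and for $\mu\in\mathcal M$ put
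$$t_\mu=\operatorname{Tr}(IPf^\mu)+\frac{l\varepsilon}M\prod_i\Bigl(\frac{r_i}{1+r_i}\Bigr)^B,\qquad h_\mu=\frac{t_\mu}{\rho^\mu}.$$
The real number $h_\mu$ need not be given by a fraction, but $h_\mu^{2w}=t_\mu^{2w}/r^\mu$ is. The guard requires

> **(Γ2)** $r_i>0$, $t_\mu\neq0$, and $|P(\beta)|<2\exp(-A\delta(\beta))$ for all $i$, $\mu$, $\beta$.

The last condition says that the $2s$ polynomials $4^{-w}P^{2w}(f_i^{2w}/r_i)^{\pm A}$ map all roots into the open unit disc. By the Schur–Cohn criterion [11], the zeros of a real monic polynomial of degree $n$ lie in that disc if and only if $n$ determinants, of degree $O(n)$ in its coefficients, are positive. Applied to the characteristic polynomials, this writes (Γ2) as a conjunction.

**Step 3 (estimates).** Guess $C\in\{C_0,\dots,C_0+nM\}$. Apply Lemma 3 to the $M$ polynomials $1+t_\mu f^{-\mu}/C$, with $C^2$ in place of $A$. This yields $w'$ and $r'_\mu$. Guess $l'\in\{0,\dots,M\}$ and put
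$$b'_\mu=\frac{C(r'_\mu-1)}{2w'},\qquad b_\mu=b'_\mu\pm\Bigl(2+\frac{l'}M\Bigr)\varepsilon,$$
with an independent random sign for each $\mu$. The guard requires

> **(Γ3)** $\frac1M\sum_\mu b_\mu>\frac12$, and for all $\mu$: $\ h_\mu^{2w}\leqslant(b_\mu^2+\frac1{50})^w$ and $(b_\mu^2-\frac1{50})^w\leqslant h_\mu^{2w}+50^{-w}$.

The last two inequalities follow from $|b_\mu^2-h_\mu^2|\leqslant1/50$. Conversely, they imply $|b_\mu^2-h_\mu^2|\leqslant1/25$, and hence $\bigl||b_\mu|-|h_\mu|\bigr|\leqslant1/5$.

**Step 4 (signs).** Draw $c_\mu\in\{2M^2,\dots,4M^2-1\}$ independently for all $\mu$. Let $\pi$ be a linear ordering of $\mathcal M$, and let $v$ be a unit vector or an entry of $\mathcal M$. By Lemma 4 there is $\lambda\in\{0,\dots,2w-1\}^{\mathcal M}$ with
$$\sum_\mu\lambda_\mu\,\mu\equiv v\pmod{2w}.$$
Take the solution that is lexicographically smallest with respect to $\pi$, and define
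$$g_\pi(v)=r^{(v-\sum\lambda_\mu\mu)/(2w)}\prod_\mu(t_\mu b_\mu)^{\lambda_\mu},\qquad W_\pi=\prod_{\mu<_\pi\mu'}\Bigl(\frac{h_{\mu'}}{9n}\Bigr)^{2wN_1c_{\mu'}},$$
$$G(v)=\frac{\sum_\pi W_\pi\,g_\pi(v)}{\sum_\pi W_\pi}.$$
The product in $W_\pi$ runs over all pairs. Write $G_i$ for the value of $G$ at the $i$-th unit vector. The guard requires, for all $i$ and $\mu$,

> **(Γ4)** $G_i\neq0$, $\ G(\mu)\prod_iG_i^{\mu_i}>0$, and $\ G(\mu)b_\mu/t_\mu+(50h_\mu)^{-2wN_2}>2^{-2wN_2}$.

The substituted terms are $q_i^e=z_iG_i$.

The guard has poly atomic formulas, and the construction has $2^{\mathrm{poly}}$ possible outcomes. It proceeds in a bounded number of stages. Each stage forms poly many quotients of polynomials of poly degree in the results of earlier stages. In particular, the sums over $\pi$ are Laurent polynomials of poly degree in the $r_i,t_\mu,b_\mu$. Passing to a common denominator at each stage shows that all degrees are poly.

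**Lemma 5.** *Assume (Γ1) and (Γ2), and put $\Phi(u)=\frac1M\sum_\mu h_\mu u^{-\mu}$ for $u\in\mathbb T^s$. Then $|h_\mu|\leqslant3n$ and*
$$\Bigl|\Phi(u)-\sum_{\beta\ \mathrm{marked}}P(\beta)\,\Psi(\operatorname{ph}(\beta)/u)\Bigr|\leqslant(n+1)\varepsilon.\tag{3}$$
*If $|\Phi(u)|>1/100$, then $\|\operatorname{ph}(\beta)-u\|<\eta$ for some marked root $\beta$.*

*Proof.* For a root $\beta$, with $\delta=\delta(\beta)$, we have
$$|P(\beta)|\,\Bigl|\frac{f(\beta)^\mu}{\rho^\mu}-\operatorname{ph}(\beta)^\mu\Bigr|\leqslant2\exp(-A\delta)\bigl(\exp(sB\delta)-1\bigr)\leqslant\frac{2sB}{A-sB}\leqslant\varepsilon.$$
The second summand of $t_\mu$ is at most $\varepsilon\rho^\mu$, because $r_i/(1+r_i)\leqslant\min(1,\rho_i)$. So $h_\mu$ is within $(n+1)\varepsilon$ of $\sum_{\beta\text{ marked}}P(\beta)\operatorname{ph}(\beta)^\mu$. This gives the bound on $h_\mu$ and (3). If no marked root has its phase within $\eta$ of $u$, then Lemma 4 yields $|\Phi(u)|\leqslant(3n+1)\varepsilon<1/100$. ∎

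**Lemma 6 (Soundness).** *For every outcome of the random choices, if the guard holds, then $\operatorname{sgn}q^e=\operatorname{sgn}q(\beta)$ for some real root $\beta$.*

*Proof.* Let $\sigma_i=\operatorname{sgn}G_i$. If $|h_\mu|\geqslant1/25$, the last condition of (Γ4) gives $G(\mu)b_\mu t_\mu>0$. By the second condition, $b_\mu$ then has the sign of $\sigma^\mu h_\mu$. Together with (Γ3) this shows
$$\sigma^\mu h_\mu\geqslant b_\mu-\tfrac15-\tfrac2{25}.$$
If $|h_\mu|<1/25$, the same inequality follows from (Γ3) alone. Averaging gives $\Phi(\sigma)>1/5$.

By Lemma 5, some marked root satisfies $\|\operatorname{ph}(\beta)-\sigma\|<\eta$. Each $p^{(j)}(\beta)$ is zero or equals some $f_i(\beta)$. Therefore $|p^{(j)}(\bar\beta)-p^{(j)}(\beta)|\leqslant2\eta\,|p^{(j)}(\beta)|$ for all $j$, and Lemma 1 gives $\bar\beta=\beta$. It follows that $\operatorname{sgn}f_i(\beta)=\sigma_i$, and so $\operatorname{sgn}q_i(\beta)=\operatorname{sgn}(z_iG_i)$. ∎

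**Lemma 7 (Completeness).** *Fix parameter values and a real root $\xi$. With probability at least $1/\mathrm{poly}$, the guard holds and $\operatorname{sgn}q^e=\operatorname{sgn}q(\xi)$.*

*Proof.* We impose a bounded number of conditions on the random choices. Each has probability at least $1/\mathrm{poly}$ given the preceding ones.

*Steps 1 and 2.* Let $o$ be the least index with $\chi_o\neq0$. By Lemma 2 we may assume that $\langle c,Z(\beta)\rangle=\langle c,Z(\xi)\rangle$ only when $Z(\beta)=Z(\xi)$. Let $a=\langle c,Z(\xi)\rangle$. Then (Γ1) holds and $\xi$ is marked. Assume that Lemma 3 succeeds for $\xi$. Each $t_\mu$ vanishes for at most one $l$, so we may assume (Γ2).

Put $\sigma=\operatorname{ph}(\xi)\in\{\pm1\}^s$, and consider a marked root $\beta$ unequal to $\xi$. The same $q_i$ vanish at $\beta$ and at $\xi$. So Lemma 1 gives $|f_i(\beta)/f_i(\xi)-1|>1/4$ for some $i$. Hence $\|\operatorname{ph}(\beta)-\sigma\|\geqslant\eta$ or $\delta(\beta)>1/20$. In both cases the term of $\beta$ in (3), at $u=\sigma$, has modulus at most $2\varepsilon$. Since $P(\xi)\geqslant0.97$, we get
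$$\Phi(\sigma)>0.9.\tag{4}$$

*Step 3.* At most $nM$ values of $C$ make some $1+t_\mu f^{-\mu}/C$ vanish at a root. Assume that $C$ is not one of them and that Lemma 3 again succeeds for $\xi$. From $\delta(\xi)\leqslant1/(10A)$ and $|h_\mu|\leqslant3n$ we get
$$|t_\mu f(\xi)^{-\mu}-\sigma^\mu h_\mu|\leqslant\varepsilon/2.$$
Lemma 3 gives $(\log r'_\mu)/(2w')=t_\mu f(\xi)^{-\mu}/C+O(n^2/C^2)$. Hence $b'_\mu=t_\mu f(\xi)^{-\mu}+O(n^3/C)$. Take for $C_0$ a sufficiently large constant multiple of $n^3/\varepsilon$. Then
$$|b'_\mu-\sigma^\mu h_\mu|\leqslant\varepsilon,\qquad|b_\mu-\sigma^\mu h_\mu|\leqslant4\varepsilon.\tag{5}$$
By (4) and (5), condition (Γ3) holds for every choice of the random signs.

Each $|b'_\mu|$ is closer than $\varepsilon/(2M)$ to at most one of the numbers $(2+l'/M)\varepsilon$. So we may assume $|b_\mu|\geqslant\varepsilon/(2M)$ for all $\mu$, again for every choice of signs. Put
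$$a_\mu=2w\log(9n/|h_\mu|)\geqslant1.$$
For a suitable $D_0\leqslant\mathrm{poly}$ with $D_0\geqslant1$, we then have
$$\bigl|\log|h_\mu|\bigr|+\bigl|\log|b_\mu|\bigr|\leqslant D_0a_\mu.\tag{6}$$

*Step 4: one ordering dominates.* By Lemma 2 we may assume, for all pairs of different entries,
$$|c_\mu a_\mu-c_{\mu'}a_{\mu'}|\geqslant\tfrac12\max(a_\mu,a_{\mu'}).$$
Let $\pi_0$ list $\mathcal M$ by decreasing $c_\mu a_\mu$. If $\mu'$ comes after $\mu$, then $a_{\mu'}\leqslant2a_\mu$.

Let $\pi\neq\pi_0$, and let $\mu$ be the entry of $\pi_0$ at the first position where the two orderings differ. The quotient $W_\pi/W_{\pi_0}$ has a factor $\exp(-N_1|c_{\mu'}a_{\mu'}-c_{\mu''}a_{\mu''}|)$ for each pair $\mu',\mu''$ that they order differently. One such pair contains $\mu$, so
$$W_\pi/W_{\pi_0}\leqslant\exp(-N_1a_\mu/2).$$
On the other hand, by the choice of the exponent of $r$,
$$|g_\pi(v)|=\rho^v\prod_{\mu'}|h_{\mu'}b_{\mu'}|^{\lambda_{\mu'}}.\tag{7}$$
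The lexicographically smallest solutions for $\pi$ and $\pi_0$ agree on the common initial segment. With $D=4nMD_0$, (6) therefore gives $|g_\pi(v)/g_{\pi_0}(v)|\leqslant\exp(Da_\mu)$. Choose $N_1\geqslant2D+2\log(4M!)$. Then each term with $\pi\neq\pi_0$, in the numerator or the denominator of $G(v)$, is at most $1/(4M!)$ times the term of $\pi_0$ in absolute value. Thus
$$\tfrac12\leqslant G(v)/g_{\pi_0}(v)\leqslant2.\tag{8}$$

*Step 4: few signs are uncertain.* Call $\mu$ *correct* if $\operatorname{sgn}(t_\mu b_\mu)=\sigma^\mu$. By (5), each entry is correct for at least one value of its random sign, and for both values if $|h_\mu|>4\varepsilon$.

Call $\mu$ *heavy* if $|h_\mu|\geqslant1/100$. The *tail* is the final segment of $\pi_0$ that starts at the first heavy entry, which exists by (4). The inequality $a_{\mu'}\leqslant2a_\mu$ shows that $|h_{\mu'}|\geqslant10^{-4}/(9n)>4\varepsilon$ throughout the tail. So all entries of the tail are correct.

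We claim that the heavy entries generate a subgroup of index at most $n$ in $(\mathbb Z/2w)^s$. The index is the number of tuples $\tau$ of $2w$-th roots of unity with $\tau^\mu=1$ for all heavy $\mu$. For each of them $|\Phi(\sigma\tau)-\Phi(\sigma)|\leqslant2/100$. By (4) and Lemma 5, $\sigma\tau$ is within $\eta$ of the phase of a root. Different tuples are more than $2\eta$ apart, which proves the claim.

Call $\mu$ a *pivot* if it is not in the subgroup generated by the entries after it in $\pi_0$. For every $v$, the smallest solution $\lambda$ is supported on pivots, since any other entry could be traded for later ones. Each pivot at least doubles the subgroup. So at most $\log_2n$ pivots precede the tail. The pivots do not depend on the random signs. Hence all pivots are correct with probability at least $1/n$.

In that case (8) gives $\operatorname{sgn}G(v)=\sigma^v$ for all $v$. This proves $\operatorname{sgn}q^e=\operatorname{sgn}q(\xi)$ and the first two conditions of (Γ4).

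*The last condition.* Let $X=G(\mu)b_\mu/t_\mu$. For $v=\mu$, the smallest solution for $\pi_0$ vanishes on all entries before $\mu$. So (6)–(8) give $\bigl|\log|X|\bigr|\leqslant2Da_\mu$. Put $\Lambda=\log_2(900n)$, and choose $N_2\geqslant2D\Lambda+1$.

If $\mu$ is heavy, then it is correct. So $X$ is positive, and $X\geqslant2^{-4wD\Lambda}>2^{-2wN_2}$.

Otherwise $Y=1/(50|h_\mu|)$ exceeds $2$, and $9n/|h_\mu|=450nY\leqslant Y^\Lambda$. Then $|X|\leqslant Y^{4wD\Lambda}\leqslant Y^{2wN_2}/4$, so $X+Y^{2wN_2}>1$. In both cases (Γ4) holds. ∎

## 5 Small Tables

**Theorem 8 (Root Tables).** *If $p,q_1,\dots,q_s\in\mathbb Z[y][x]$ have degree at most $n$ in $x$, where $n,s\geqslant1$, then $(p,q)$ has a root table of size $(2ns)^{O(1)}$.*

*Proof.* Take the at most $(s+1)(n+1)$ coefficients as parameters. We treat each possible degree $1,\dots,n$ of $p$ separately and record it in the guards. After dividing by the leading coefficient, $p$ is monic. We append its derivatives to $q$ and drop their substituted terms at the end.

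All outcomes of Section 4 together involve $2^{\mathrm{poly}}$ polynomials of poly degree. A family of $L$ polynomials of degree at most $d$ in $m$ variables has at most $O(Ld)^m$ sign vectors [4]. So our family has $2^{\mathrm{poly}}$ sign vectors.

For parameter values $\alpha$ and a real root $\xi$, consider the set of outcomes whose guard holds at $\alpha$ and whose terms have the signs $\operatorname{sgn}q(\alpha,\xi)$. This set depends only on $\operatorname{sgn}q(\alpha,\xi)$ and on the sign vector of the family at $\alpha$. Hence there are $2^{\mathrm{poly}}$ such sets. By Lemma 7, each has probability at least $1/\mathrm{poly}$. By a union bound, poly many independent outcomes meet all of them with positive probability. This gives one inclusion in (1), and Lemma 6 gives the other. ∎

**Theorem 9 (Term-for-Term Substitution).** *Let $n,s,k\geqslant1$, and let $q_1,\dots,q_s\in\mathbb Z[y][x_1,\dots,x_k]$ have total degree at most $n$ in $x_1,\dots,x_k$. Then $q$ has a table of size $(2ns)^{O(k)}$. The constant in the exponent is absolute.*

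*Proof.* For $k=1$, unite the root tables for $(p,q)$, where $p$ runs through
$$x,\qquad q_i(x),\qquad q_i(x\pm1),\qquad(q_iq_j)'.$$
For fixed parameter values, the roots of the nonzero $q_i$ cut the line into points and open intervals. Each piece contains a root of a nonzero polynomial from this list. For the bounded intervals this is Rolle's theorem.

For $k=2$, take a table with respect to $x_2$. For each of its test points, take a table with respect to $x_1$ for all polynomials in its terms and its guard. Conjoin the substituted old guard with the new guard. The result has polynomial size.

The general case reduces to $k=2$ by the critical point method [17], as follows. With new variables $V,\zeta_1,\zeta_2$ and $d=4ns+3$, put
$$F=\Bigl(1-V\sum_jx_j^2\Bigr)\prod_i(q_i^2-V^2)(q_i^2-\zeta_1^2).$$
The critical points of $F+\zeta_2\sum_jx_j^d$ satisfy $d\zeta_2x_j^{d-1}+\partial_jF=0$. For $\zeta_2\neq0$, these equations form a Gröbner basis with a quotient of dimension $\Delta=(d-1)^k$. Let $X_j$ be the matrix of multiplication by $x_j$ in the monomial basis. Every reduction step lowers the degree in $x$. Therefore
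$$R=(d\zeta_2)^{kd\Delta}\det\Bigl(T-\sum_jU_jX_j\Bigr)$$
is an integer polynomial of degree $(2ns)^{O(k)}$ in $T,U,V,\zeta_1,\zeta_2$ and the coefficients of $q$. The determinant is the product of the forms $T-\langle U,x\rangle$ over the complex critical points $x$, with multiplicities.

Fix parameter values and a realizable sign vector $\sigma$. Fix a small $V>0$. For $0<\zeta_1<V$, the conditions
$$V\sum_jx_j^2<1,\qquad|q_i|<\zeta_1\ \text{ if }\sigma_i=0,\qquad\sigma_iq_i>V\ \text{ if }\sigma_i\neq0$$
define a nonempty bounded open set. The polynomial $F$ vanishes on its boundary and nowhere inside. So the set contains a critical point for all sufficiently small $\zeta_2>0$. Let first $\zeta_2$ and then $\zeta_1$ tend to zero. Along subsequences, these critical points converge to a real point $x^*$ with sign vector $\sigma$.

Let $R_0$ be the coefficient of $R$ at the lowest power of $\zeta_2$, and then of $\zeta_1$, that remains nonzero for the fixed values. As a limit of products of linear forms in $T,U$, it is such a product. It has the factor $T-\langle U,x^*\rangle$, say with multiplicity $l$. For some integer $0\leqslant a\leqslant k\Delta$, none of the remaining factors vanishes at $U=(1,a,\dots,a^{k-1})$, $T=\langle U,x^*\rangle$. At that point,
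$$g_0=\partial_T^lR_0\neq0,\qquad x_j^*=g_j/g_0,\quad\text{where }g_j=-\partial_T^{l-1}\partial_{U_j}R_0.$$

There are $(2ns)^{O(k)}$ choices for the two powers, for $a$, and for $l$. Each gives polynomials $g_0,\dots,g_k$ in the two variables $T,V$. For each choice, take a table for $g_0$ and the polynomials $g_0^{2n}q_i(g_1/g_0,\dots,g_k/g_0)$, and add $g_0^e\neq0$ to every guard. The union of these tables produces every realizable sign vector. It produces no others, because $(g_j/g_0)_j$ is a real point whenever $g_0\neq0$. ∎

We measure *nesting depth* with $\land$ and $\lor$ of unbounded arity.

**Corollary 10.** *Consider a prenex formula with quantifier blocks of lengths $k_1,\dots,k_\omega$. Let its matrix be an $\land$-$\lor$-combination of depth $h$ with $s$ occurrences of atomic formulas, each of degree at most $n$ in the quantified variables. Then it has a quantifier-free equivalent of depth at most $h+2\omega$. Its number of atomic formulas and their degrees in the given coefficients are at most $(2ns)^{c^\omega k_1\cdots k_\omega}$, for an absolute constant $c$.*

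*Proof.* Apply Theorem 9 and (2) from the inside out. A block of length $k$ adds at most two levels and replaces $2ns$ with $(2ns)^{O(k)}$. ∎

The formulas that [9] hands to its external algorithm have one existential quantifier and a conjunction of $O(n)$ atomic formulas as their matrix. Each of them therefore has a disjunctive normal form with $n^{O(1)}$ atomic formulas of degree $n^{O(1)}$ in the coefficients.

## 6 Lower Bounds

Classical virtual substitution uses two test points for the roots of $x^2-y_0$, independently of $s$. The dependence on $s$ in Theorem 8 cannot be removed.

**Theorem 11 (Cost of a Square Root).** *If a root table for $p=x^2-y_0$ and $q_i=x-y_i$, $1\leqslant i\leqslant s$, has $N$ test points, then $N+2\log_2N\geqslant s+1$. This remains true with arbitrary formulas as guards.*

*Proof.* Substitute $y_0=z^2$ and $y_i=z(1-T_i)/(1+T_i)$. This map is dominant and invariant under $(z,T)\mapsto(-z,T^{-1})$. At the root $x=z$ we have $q_i=2zT_i/(1+T_i)$. We only use sign vectors without zeros, so we discard test points for which some $q_i^e$ is the zero polynomial.

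For $u\in\mathbb R^s$, let $\operatorname{val}_u$ be the monomial valuation of $\mathbb Q(z)(T)$ that is trivial on $\mathbb Q(z)$ and gives $T_i$ the value $u_i$. The invariance implies
$$\operatorname{val}_u(q_i^e)=\operatorname{val}_{-u}(q_i^e).\tag{9}$$
Cut $\mathbb R^s$ by finitely many rational linear hyperplanes, including the coordinate hyperplanes, so that all numerators and denominators have a unique lowest monomial on each open chamber $K$. On $\overline K$, the vector $\operatorname{val}_u(q^e)$ equals $L_{K,e}u$ for an integer matrix $L_{K,e}$. Let $D_K$ be the diagonal matrix with $D_Ku=(\max(u_i,0))_i$ on $\overline K$.

Fix $u\in K$ and a generic $z>0$. For $\tau\in\mathbb F_2^s$, put $T_i=(-1)^{\tau_i}\zeta^{u_i}$ with $\zeta>0$ small. The sign vector at the root $z$ is $(-1)^{D_K\tau}$. The sign vector of $q^e$ is a fixed vector of signs times $(-1)^{L_{K,e}\tau}$. For some $e$, the two agree at $2^s/N$ or more values of $\tau$. Then $L_{K,e}-D_K$ has rank at most $\log_2N$ modulo $2$. Give $K$ the color $e$.

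Suppose that $K$ and $K'$ both have color $e$, and let $F=\overline K\cap-\overline{K'}$. By (9), every $u\in F$ satisfies
$$\bigl((L_{K,e}-D_K)+(L_{K',e}-D_{K'})\bigr)u=-u.$$
The integer points in the span of $F$ reduce modulo $2$ to a space of dimension $\dim F$, on which this matrix is injective. Hence $\dim F\leqslant t$, where $t=\lfloor2\log_2N\rfloor$.

If $t\geqslant s$, we are done. Otherwise a generic subspace of dimension $s-t$ meets every such $F$ only in $0$. The closures of the color classes cover its unit sphere, and none of them contains two antipodal points of that sphere. By the Lusternik–Schnirelmann theorem [12], such a cover has at least $s-t+1$ members. ∎

By Corollary 10, the existence of a root with a given Thom code has a short description of depth two. Counting roots is different, even when quantifiers are allowed.

**Proposition 12.** *For fixed $k$ and $h$ there is $c>0$ such that the following holds for large $n$. Suppose that a prenex formula with $k$ quantified variables expresses that a monic polynomial of degree $2n$ has at least $n$ distinct real roots. If its matrix has depth at most $h$, at most $L$ atomic formulas, and degree at most $L$ in the quantified variables, then $L\geqslant2^{n^c}$.*

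*Proof.* By Corollary 10, there is a quantifier-free equivalent of bounded depth with $(2L)^{O(1)}$ atomic formulas. Substitute the coefficients of $\prod_{i=1}^n(x^2-y_i)$. Put $y_i=(-1)^{\tau_i}\zeta^{u_i}$, with rationally independent $u_i$ and small $\zeta>0$. Every nonzero polynomial then has the sign of one of its terms. So each atomic formula becomes a constant or a possibly negated parity of some bits of $\tau$. The whole formula says that at least half of the bits are zero. By Razborov's theorem [16], circuits of bounded depth with $\land$, $\lor$, $\lnot$ and parity gates need size $2^{n^{\Omega(1)}}$ for this function. ∎

## 7 Relation to Other Work

The closest work is that of Weispfenning [20, 21], the framework of Košta and Sturm [9], and its continuation in Košta's thesis [8]. There a test point describes a root of one polynomial, independently of the rest of the formula. Our test points depend on all of $q_1,\dots,q_s$. Theorem 11 shows that this is unavoidable, since no finite set of test points for $x^2-y_0$ can serve all $s$. We know of no earlier term-for-term substitution of polynomial size beyond the linear case.

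For one block, the general bounds of Renegar [17] and of Basu, Pollack and Roy [4] have the form $(ns)^{O(km)}$. Basu's local elimination [3] removes $m$ from the exponent of $s$. It also removes $m$ from the exponent of $n$ when each polynomial contains boundedly many parameters. These results come with running times, and their degrees do not depend on $s$. In both respects they are stronger than ours.

For one variable, Perrucci and Roy [15] use Thom codes [7] to obtain $s^2n^{O(\log n)}$ polynomials whose signs determine the realizable sign vectors. Their method, like the sign determination of Ben-Or, Kozen and Reif [5], counts roots. Proposition 12 shows that root counts themselves cannot be written with polynomial size and bounded depth.

Bröcker's theory [1] bounds the number of inequalities needed for a semialgebraic set in terms of $m$ alone. For arbitrary sets these bounds are at least exponential in $m$, and they do not control degrees. The evaluations that turn signs into parities in Section 6 are instances of the fans used in that theory.

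Several tools are borrowed. Lemma 2 is a simple relative of the isolation lemma [13]. Lemma 3 adapts Graeffe's separation of roots by their moduli. The list in Lemma 4 is a small-bias set [14] for the torus. Filtering roots through symmetric functions, as in Step 1, is used by Andrews and Wigderson [2]. The reduction to two variables in Theorem 9 follows Renegar [17].

## 8 Towards Efficient Computations

Our tables fit the offline approach of [9]. A table for generic coefficients depends only on $n$, $s$ and $k$. It can be found by sampling test points and checking (1) with any decision procedure. By the transfer principle, it is then valid over every real closed field.

The construction is not practical as it stands. We have not optimized the exponents, and Step 4 sums over $M!$ orderings. All other quantities in Section 4 have straight-line programs of polynomial length. It remains open whether Step 4 can be replaced with such a program. It is also open how close the number of test points can come to the bound of Theorem 11 while the degrees stay polynomial.
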